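\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\H{{\cal H}}
\def\T{{\cal T}}
\def\ve{\varepsilon}
\def\ov{\overline}
\def\Per{{\rm Per}}
\def\v{\vskip 1em}
\def\endproof{\hfill$\square$\goodbreak}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp Lower Bounds on the Slicing Cost and the Eradication Time of Planar Sets without Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a bounded open planar set without holes, with area $A$ and boundary length $P$, where slits are counted twice. We prove that its slicing cost is at least $2A^2/P$. Moreover, a contamination covering $G$ can be eradicated with control effort $M$ only if $M>2A/P$, and this takes time at least $A/(M-2A/P)$. Both bounds are sharp. They are asymptotically attained by polygons that converge, in area and in Hausdorff distance, to any prescribed bounded domain. For sets with an unrestricted number of holes, the bound on the slicing cost is proved with $\pi/2$ in place of $2$.
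\end{abstract}

\section{Introduction}

Let $G\subset\R^2$ be a nonempty bounded open set, regarded as an island occupied by an invasive population. We write $|E|$ for the Lebesgue measure of a set $E$, and $A=|G|$. A {\bf slicing} of $G$ is an increasing family of subsets $\Omega(t)\subseteq G$, $t\in[0,A]$, with $|\Omega(t)|=t$. Two optimization problems on $G$ are studied in \cite{B,BCM,BMS}.

\begin{itemize}
\item[{\bf (OSP)}] {\bf Optimal Slicing Problem.} {\it Find the infimum $V(G)$, over all slicings, of the cost}
$$J(\Omega)~=~\int_0^A\H^1\bigl(G\cap\partial\Omega(t)\bigr)\,dt.$$

\item[{\bf (MTP)}] {\bf Minimum Time Problem.} {\it A contaminated set $\Omega(t)\subseteq G$ moves with inward normal speed $\beta$, subject to}
$$\int_{G\cap\partial\Omega(t)}\max\{0,1+\beta\}\,d\H^1~\le~M.$$
{\it Find the infimum $\T(G)$ of the times needed to steer $\Omega(0)=G$ to the empty set.}
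\end{itemize}

Bressan, Chiri and Marchini \cite{BCM} proved that $V$ is continuous at every strongly Lipschitz domain, under perturbations confined to a thin neighborhood of the boundary. Their Example~4.1 shows that this restriction matters: removing a very thin sector from a disc lowers the cost by a fixed amount. They also conjectured a sharp upper bound on $V(G)$ in terms of the area.

The present paper asks how low the value functions can be driven by such cuts. No positive lower bound on $V$ can depend on the area alone, so we take into account the length of the coastline. Set
\begin{equation}\label{P}
d(x)\doteq{\rm dist}(x,\R^2\setminus G),\qquad
P=P(G)\doteq\liminf_{r\to0+}\frac1r\,\bigl|\{x\in G\,;~d(x)\le r\}\bigr|.
\end{equation}
For a Lipschitz domain this is $\H^1(\partial G)$, see \cite{ACV}. A slit contributes twice its length. A {\bf hole} of $G$ is a bounded component of $\R^2\setminus G$. Thus $G$ has no holes exactly when all of its components are simply connected.

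For sets without holes, with no regularity assumption, we prove
\begin{equation}\label{main1}
V(G)~\ge~4\int_G d(x)\,dx~\ge~\frac{2A^2}{P}\,.
\end{equation}
If the contamination can be eradicated from such a set, then $M>2A/P$ and
\begin{equation}\label{main2}
\T(G)~\ge~\int_G\frac{M\,dx}{\bigl(M-2d(x)\bigr)^2}~\ge~\frac{A}{M-2A/P}\,.
\end{equation}
The bound (\ref{main2}) covers all admissible strategies, including those that let a cleaned region become contaminated again. All four inequalities are asymptotically sharp for long rectangles.

These bounds describe how badly the continuity theorem of \cite{BCM} fails under weaker notions of convergence. Every bounded domain is the limit, in area and in Hausdorff distance, of simply connected polygons whose slicing cost tends to zero. Among sets without holes, the fastest possible decay in terms of the perimeter $P$ is $(2+o(1))A^2/P$. In a similar way, the best fence of length $L$ attached to the coast of a simply connected Lipschitz island leaves a slicing cost between $A^2/(L+P/2)$ and $A^2/L$.

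The earlier lower bounds known to us compare each slice with a shortest curve cutting off the same area. See Section~4 of \cite{BMS} for {\bf (MTP)}, and \cite{AAR} for the maximal length in a sweepout. They are exact when the isoperimetric regions are nested, but they cannot yield (\ref{main1}). For example, a bounded disjoint union of discs with areas $2^{-n}$, $n\geq 1$, has finite perimeter, while its isoperimetric profile vanishes identically. For upper bounds on sweepouts in terms of volume we refer to \cite{Gu}.

Our approach is based on inner parallel sets, a method going back to P\'olya \cite{Po} and Sz.-Nagy \cite{SN}. In Section~2 we estimate from below the area covered by discs of radius $\rho$ contained in $G$. We then show that curves of total length less than $2\rho$ can trim at most half a disc from such a union. The bounds (\ref{main1}) and (\ref{main2}) are proved in Sections~3 and~4, and Section~5 contains the examples. Sets with holes are discussed in Section~6. There we obtain the sharp constant only when the number of holes is small compared with $P^2/A$. The upper bound conjectured in \cite{BCM} is not addressed.

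\section{Inner parallel sets and short curves}

We call $B(K,\rho)$ the open $\rho$-neighborhood of a set $K$. The perimeter of a measurable set $E$ inside an open set $S$ is denoted by $\Per(E;S)$. It never exceeds $\H^1(S\cap\partial E)$, see \cite{AFP,M}. Define
\begin{equation}\label{mu}
G_\rho\doteq\{x\,;~d(x)>\rho\},\qquad g(\rho)\doteq|G_\rho|,\qquad
\mu(\rho)\doteq g(\rho)+\rho\,\H^1\bigl(\{d=\rho\}\bigr).
\end{equation}
By the coarea formula, $g$ is absolutely continuous and $\mu=g-\rho g'$ a.e.

A {\bf polygonal set} will be a finite union of open Jordan polygons with disjoint closures. Every bounded open set without holes is the union of an increasing sequence of polygonal sets. The corresponding distance functions increase to $d$.

Let $G$ be polygonal. We say that $\rho>0$ is {\bf regular} if every point with $d(x)=\rho$ has either one nearest point on $\partial G$, or exactly two which are not diametrically opposite. All but countably many radii are regular. Indeed, the points with three nearest points on three given edges are isolated, while two opposite nearest points force $2\rho$ to be the distance between two edges.

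For regular $\rho$, the structure of $G_\rho$ is classical \cite{H,SN}. It has finitely many components. The level set $\{d=\rho\}=\partial G_\rho$ consists of disjoint Jordan curves, one for each component, because $G$ has no holes. These curves are made of segments and of concave arcs of radius $\rho$. They are ${\cal C}^1$ except for finitely many convex corners, located at the points with two nearest points.

For a single component, the next lemma is Steiner's formula, which is used in a similar way in \cite{LNS}. We need it for several components, whose neighborhoods may overlap.

\begin{lemma}\label{l:st}
Let $G$ be polygonal and $\rho$ regular. If $K$ is a nonempty union of components of $G_\rho$, then
\begin{equation}\label{steiner}
\bigl|B(K,\rho)\bigr|~\ge~|K|+\rho\,\H^1(\partial K)+\pi\rho^2.
\end{equation}
\end{lemma}

{\bf Proof.} {\bf 1.} By working in each component of $G$ separately, we can assume that $G$ is connected. Let $N$ be the number of components of $K$. For $x\in\partial K$, consider the convex set
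$$W(x)~\doteq~\bigl\{y\,;~|y-x|\le|y-z|~\hbox{ for all }z\in\ov K\bigr\}.$$
It meets $\ov K$ only at $x$, and almost every point of the plane belongs to at most one of these sets. If $p\in\partial G$ is a nearest point to $x$, then $p\in W(x)$, because $|p-z|\ge\rho$ for all $z\in\ov K$.

The segments $[x,p]$, with $x$ not a corner, cover a ribbon of area
$$\int_{\partial K}\Big(\rho+\frac{\rho^2}{2}\,\omega\Big)\,d\H^1,$$
where $\omega\in\{0,-1/\rho\}$ is the curvature of $\partial K$. At a corner $x$ with nearest points $p,q$, the radii $[x,p]$ and $[x,q]$ bound a sector of $B(x,\rho)$. Its angle $\theta_x<\pi$ is the turning angle of $\partial K$ at $x$. Since $\int\omega+\sum\theta_x=2\pi N$, the areas of the ribbon and of the sectors add up to
\begin{equation}\label{total}
\rho\,\H^1(\partial K)+N\pi\rho^2.
\end{equation}
Each sector is the union of the triangle $xpq$, which is contained in $W(x)$, and a circular segment $\Sigma_x$ of area less than $\pi\rho^2/2$.
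\v
{\bf 2.} For each corner $x$, choose a point $m$ in the interior of the triangle $xpq$. Call the broken line $p\,m\,q$, without its endpoints, the {\it gate} of $x$. The triangles have disjoint interiors. Hence the gates are disjoint crosscuts of $G$, and they do not meet $\ov K$. The gate of $x$ divides $G$ into two parts, one containing $x$ and the other containing $\Sigma_x$. We say that the gate is {\it inner} if the second part meets $\ov K$.

We claim that $\Sigma_x\subseteq W(x)$ whenever the gate is not inner. Otherwise there exist $y\in\Sigma_x$ and $z\in\ov K$ with $|y-z|<|y-x|<\rho$. The segment $[z,y]$ lies in $B(z,\rho)\subseteq G$ and joins the two parts. It thus meets the gate at some point $y'\in W(x)$. This gives the contradiction
$$|y-x|~\le~|y-y'|+|y'-x|~\le~|y-y'|+|y'-z|~=~|y-z|.$$
\v
{\bf 3.} Let $n$ be the number of inner gates. They divide $G$ into $n+1$ regions, whose adjacency graph is a tree. At most $N$ regions meet $\ov K$. Call the other ones {\it empty}, and let $e$ be their number.

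Each inner gate is adjacent to the region containing its own corner, so two empty regions are never adjacent. An empty region is not a leaf of the tree, because both sides of an inner gate meet $\ov K$. Therefore $2e\le n$. Together with $n+1\le N+e$, this yields $n\le2(N-1)$.
\v
{\bf 4.} Discard the segments $\Sigma_x$ behind the inner gates. Their total area is at most $(N-1)\pi\rho^2$. By steps {\bf 1} and {\bf 2}, the remaining pieces are disjoint and contained in $B(K,\rho)\setminus K$, up to null sets. Now (\ref{steiner}) follows from (\ref{total}).
\endproof
\v
A first consequence is a form of the inequality of Sz.-Nagy \cite{SN}.

\begin{lemma}\label{l:sn}
Let $G$ be a bounded open set without holes, with $P<\infty$. Then $g(r)\ge A-rP$ for all $r>0$. Hence, for every nondecreasing function $\Psi\ge0$,
\begin{equation}\label{bath}
\int_G\Psi\bigl(d(x)\bigr)\,dx~\ge~P\int_0^{A/P}\Psi(r)\,dr.
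\end{equation}
\end{lemma}

{\bf Proof.} If $G$ is polygonal, Lemma~\ref{l:st} with $K=G_\rho$ gives $g-\rho g'\le A$ a.e. Hence the ratio $(A-g(r))/r$ is nonincreasing. By exhaustion, the same holds for every $G$ without holes, and the first claim follows from (\ref{P}). Comparing distribution functions, we obtain (\ref{bath}).
\endproof
\v
We now turn to short curves.

\begin{lemma}\label{l:cap}
Let $\gamma$ be a ${\cal C}^1$ curve of length $\ell<2\rho$, from $p$ to $q$. Let $n(\cdot)$ be the winding number of the loop formed by $\gamma$ and by the segment from $q$ to $p$. Let $C$ be a minor circular segment of radius $\rho$ with chord $[p,q]$, which is empty if $p=q$. Then
\begin{equation}\label{cap}
\int_{\R^2}|n|\,dx+|C|~\le~\frac\pi8\,\ell^2.
\end{equation}
\end{lemma}

{\bf Proof.} By rescaling we can assume $\ell=2$, so that $\rho>1$. Place $p,q$ on the horizontal axis and write $|p-q|=2\cos\phi$, with $\phi\in[0,\pi/2]$. A comparison with the circular segment of radius $1$ gives
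$$|C|~\le~\frac\pi2-\phi-\sin\phi\cos\phi.$$
Parameterize $\gamma=(\gamma_1,\gamma_2)$ by arc length, and define $\psi\in[0,\pi/2]$ by
$$\int_0^2\dot\gamma_1^2\,ds=2\cos^2\psi,\qquad\int_0^2\dot\gamma_2^2\,ds=2\sin^2\psi.$$
The Cauchy--Schwarz inequality yields $\psi\le\phi$.

At almost every point, $|n|$ is bounded by the number of times $\gamma$ crosses the vertical ray that starts at this point and moves away from the axis. Since $\gamma_2(0)=\gamma_2(2)=0$, Wirtinger's inequality gives
$$\int|n|\,dx\le\int_0^2|\gamma_2|\,|\dot\gamma_1|\,ds\le\frac4\pi\sin\psi\cos\psi
\le\psi+\sin\psi\cos\psi\le\phi+\sin\phi\cos\phi.$$
Adding the two estimates we obtain (\ref{cap}).
\endproof
\v
Part (i) of the next lemma is the relative isoperimetric inequality in a disc \cite{Ci}. The point of (ii) is that the same constant works for any union of equal discs.

\begin{lemma}\label{l:win}
Let $K\subset\R^2$ be bounded and let $S=B(K,\rho)$. Let $E$ be a measurable set with $\ell\doteq\Per(E;S)<2\rho$.
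\begin{itemize}
\item[(i)] For every $x\in K$, exactly one of the following holds:
\begin{equation}\label{alt}
\bigl|B(x,\rho)\cap E\bigr|\le\frac\pi8\,\ell^2\qquad\hbox{or}\qquad
\bigl|B(x,\rho)\setminus E\bigr|\le\frac\pi8\,\ell^2.
\end{equation}
\item[(ii)] If the first alternative holds for all $x\in K$, then $|S\cap E|\le\pi\ell^2/8$.
\end{itemize}
\end{lemma}

{\bf Proof.} {\bf 1.} The alternatives exclude each other, because $\pi\ell^2/8<\pi\rho^2/2$.

Assume first that $S\cap\partial E$ consists of finitely many smooth curves $\gamma_j$, each of them closed or with endpoints outside $S$. Orient them so that $E$ lies on the left. Let $\ell_j$ be the length of $\gamma_j$, and let $\sigma_j$ be the oriented chord from its initial to its terminal point. For a closed curve, $\sigma_j$ is a single point and can be ignored. Let $n_j$ be the winding number of $\gamma_j-\sigma_j$. Call $C_j$ and $C_j'$ the minor circular segments of radius $\rho$ on the left and on the right of $\sigma_j$. Define
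$$w~\doteq~{\bf 1}_E-\sum_jn_j\,.$$
The jumps along the curves $\gamma_j$ cancel. Thus, inside $S$, the function $w$ is integer valued and locally constant off the chords. It increases by one when a chord is crossed from right to left. No point $x\in K$ lies on a chord, since otherwise an endpoint of this chord would belong to $B(x,\rho)$.
\v
{\bf 2.} Let $x\in K$ and $y\in B(x,\rho)$, and assume that the segment from $x$ to $y$ crosses $\sigma_j$ from right to left. The disc $B(x,\rho)$ does not contain the endpoints of $\sigma_j$. Hence it meets the line through $\sigma_j$ along a subinterval of $\sigma_j$. Its center is on the right, so its portion on the left is a minor segment of radius $\rho$ over this subinterval. This shows that $y\in C_j$. A symmetric statement holds for crossings in the opposite direction.

For a.e.~$y\in B(x,\rho)$, we conclude
$$\begin{array}{lcl}
w(x)\le0&\Longrightarrow&{\bf 1}_E(y)~\le~\sum_j\bigl(|n_j|+{\bf 1}_{C_j}\bigr)(y),\\[2mm]
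w(x)\ge1&\Longrightarrow&1-{\bf 1}_E(y)~\le~\sum_j\bigl(|n_j|+{\bf 1}_{C_j'}\bigr)(y).
\end{array}$$
The two functions on the right do not depend on $x$. By Lemma~\ref{l:cap}, each has integral at most $\frac\pi8\sum_j\ell_j^2\le\frac\pi8\ell^2$. This proves (i). Under the assumption in (ii) we must have $w(x)\le0$ for all $x\in K$, and (ii) follows as well.
\v
{\bf 3.} In the general case, take a finite set $K'\subseteq K$ and a radius $\rho'\in\,]\ell/2,\rho[\,$. The set $S'=B(K',\rho')$ is compactly contained in $S$. We mollify ${\bf 1}_E$ and choose a level set by the coarea formula and Sard's theorem. This produces smooth sets $E_k$, converging to $E$ in ${\bf L}^1(S')$, whose boundaries meet $\partial S'$ at finitely many points and satisfy
$$\limsup_{k\to\infty}\,\H^1(S'\cap\partial E_k)~\le~\ell.$$
Apply the previous steps to $E_k,K',\rho'$. Letting $k\to\infty$ and then $\rho'\to\rho$, we obtain (i).

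If the first alternative holds for $E$ on $K$, then for large $k$ the second one fails for $E_k$ at all points of $K'$. Hence $|S'\cap E|\le\pi\ell^2/8$. Since the sets $S'$ exhaust $S$, this proves (ii).
\endproof

\section{A lower bound on the slicing cost}

The next definition and lemma apply to any family of measurable sets $t\mapsto\Omega(t)$. Neither monotonicity nor continuity is required. Here $G$ is polygonal and $\rho$ is regular.

\begin{definition}
Let $K$ be a nonempty union of components of $G_\rho$, let $S=B(K,\rho)$, and let $s<t$. We say that $(K,s,t)$ is a {\bf crossing} at scale $\rho$ if
$$|S\setminus\Omega(s)|\le\frac\pi2\rho^2,\qquad\qquad|S\cap\Omega(t)|\le\frac\pi2\rho^2.$$
\end{definition}

By Lemma~\ref{l:st}, every crossing satisfies
\begin{equation}\label{drop}
|S\cap\Omega(s)|-|S\cap\Omega(t)|~\ge~|S|-\pi\rho^2~\ge~|K|+\rho\,\H^1(\partial K).
\end{equation}

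\begin{lemma}\label{l:cr}
Let $(K,s,t)$ be a crossing at scale $\rho$, and let $\ve>0$. Then there are crossings $(K_i,s_i,t_i)$, $i=1,\ldots,n$, at the same scale, with the following properties.
\begin{itemize}
\item[(i)] The sets $K_i$ form a partition of $K$, and the intervals $]s_i,t_i[$ are disjoint and contained in $[s,t]$.
\item[(ii)] Outside a set of times of measure less than $\ve$, one has
\begin{equation}\label{thick}
\tau\in\,]s_i,t_i[\qquad\Longrightarrow\qquad\Per\bigl(\Omega(\tau);\,B(K_i,\rho)\bigr)\ge2\rho.
\end{equation}
\end{itemize}
\end{lemma}

{\bf Proof.} Families of crossings satisfying (i) exist, and $n$ is at most the number of components of $K$. Consider those for which $n$ is maximal. Among them, choose one whose total length $\sum_i(t_i-s_i)$ is within $\eta=\ve/3n$ of the infimum.

Suppose that (\ref{thick}) fails at some $\tau\in\,]s_i+\eta,\,t_i-\eta[\,$. Apply Lemma~\ref{l:win} with $E=\Omega(\tau)$. Let $K^-$ and $K^+$ be the subsets of $K_i$ where the first and the second alternative in (\ref{alt}) hold, respectively. The map $x\mapsto|B(x,\rho)\cap E|$ is continuous, so both sets are unions of components. We use part (ii) of the lemma for $E$ on $K^-$, and for its complement on $K^+$. It shows that
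$$(K^-,s_i,\tau)\qquad\hbox{and}\qquad(K^+,\tau,t_i)$$
are crossings, whenever the corresponding set is nonempty.

If both sets are nonempty, then $n$ was not maximal. If one is empty, the total length can be reduced by more than $\eta$. Both cases are impossible. Hence the exceptional times have measure at most $2n\eta<\ve$.
\endproof
\v
In an infinite strip of width $\ell$, the fraction of the area lying within distance $r$ of the boundary is $\min\{1,2r/\ell\}$. Our first main result compares an arbitrary slicing with this model.

\begin{theorem}\label{t:sl}
Let $G\subset\R^2$ be a bounded open set without holes. Let $t\mapsto\Omega(t)$ be any slicing of $G$, and set $\ell(t)=\Per(\Omega(t);G)$. Then for every $r>0$ one has
\begin{equation}\label{layer}
\bigl|\{x\in G\,;~d(x)\le r\}\bigr|~\ge~\int_0^A\min\Big\{1,\,\frac{2r}{\ell(t)}\Big\}\,dt.
\end{equation}
As a consequence,
\begin{equation}\label{harm}
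\int_0^A\frac{dt}{\ell(t)}~\le~\frac P2\,,\qquad\qquad
V(G)~\ge~4\int_Gd(x)\,dx~\ge~\frac{2A^2}P\,.
\end{equation}
\end{theorem}

{\bf Proof.} {\bf 1.} The function $\ell$ is lower semicontinuous. Call $m(\rho)$ the measure of the set of times where $\ell(t)\ge2\rho$. Let $G'\subseteq G$ be polygonal. In the first two steps, $G'_\rho$, $g$ and $\mu$ refer to $G'$.

Take a regular radius with $G'_\rho\ne\emptyset$. For the decreasing family $t\mapsto G\setminus\Omega(t)$, the triple $(G'_\rho,0,A)$ is a crossing. Apply Lemma~\ref{l:cr}. Since $|\Omega(t_i)\setminus\Omega(s_i)|=t_i-s_i$, from (\ref{drop}) we obtain
$$\sum_i(t_i-s_i)~\ge~\sum_i\Big(|K_i|+\rho\,\H^1(\partial K_i)\Big)~=~\mu(\rho).$$
By (\ref{thick}), the left hand side is at most $m(\rho)+\ve$. Since $\ve$ is arbitrary,
$$m(\rho)~\ge~g(\rho)-\rho g'(\rho)\qquad\hbox{for a.e.}~\rho>0.$$
\v
{\bf 2.} This can be written as $-(g/\rho)'\le m/\rho^2$. Integrating over $[r,\infty[$ and using Fubini's theorem, we find
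\begin{equation}\label{gr}
g(r)~\le~r\int_r^\infty\frac{m(\rho)}{\rho^2}\,d\rho~=~\int_0^A\Big(1-\frac{2r}{\ell(t)}\Big)_+dt.
\end{equation}
Letting $G'$ increase to $G$, we obtain (\ref{gr}) for the set $G$ itself. This is (\ref{layer}).
\v
{\bf 3.} Divide (\ref{layer}) by $r$ and let $r\to0$. By monotone convergence, this gives the first inequality in (\ref{harm}). Integrating (\ref{gr}) over $r>0$ we obtain
$$\int_Gd(x)\,dx~=~\int_0^\infty g(r)\,dr~\le~\frac14\int_0^A\ell(t)\,dt~\le~\frac14J(\Omega).$$
The last inequality in (\ref{harm}) is (\ref{bath}) with $\Psi(r)=4r$.
\endproof

\begin{remark}{\rm
For a triangle with inradius $r$, the theorem gives $V(G)\ge\frac43rA$. For the equilateral triangle of unit area, this is approximately $0.585$. The formula printed in Section~5.2 of \cite{BCM} would give a slicing of cost $0.173$. The discrepancy comes from a sign: in the value of $J_1$ there, $\tan\alpha-\alpha$ should read $\tan\alpha+\alpha$, and likewise for $J_2$. The corrected cost is approximately $0.704$.

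The conclusion of their Proposition~5.2 is not affected. For any triangle of unit area with smallest angles $\alpha,\beta$, the corrected cost is at most $\frac{2\sqrt2}3(\cot\alpha+\cot\beta)^{-1/2}<0.878$. This is less than the cost of the disc.}
\end{remark}

\section{A lower bound on the eradication time}

We use the weak formulation of {\bf (MTP)} given in \cite{BCM,BMS}. Let $\Omega\subseteq\,]0,T[\,\times G$ be a set with finite perimeter in $]0,T[\,\times G$, and let $(\nu_0,\nu')\in\R\times\R^2$ be its inner unit normal. The motion $t\mapsto\Omega(t)$ given by its sections is {\bf admissible} if
\begin{equation}\label{adm}
\int_{\partial^*\Omega\,\cap\,(]s,t[\times G)}\max\bigl\{0,\,|\nu'|-\nu_0\bigr\}\,d\H^2~\le~M(t-s)
\end{equation}
whenever $0\le s<t\le T$. We choose the representative that is right continuous in ${\bf L}^1$ on $[0,T[\,$, and set $\Omega(T)=\Omega(T-)$.

\begin{theorem}\label{t:er}
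Let $G\subset\R^2$ be a bounded open set without holes. Assume that there is an admissible motion with $\Omega(0)=G$ and $\Omega(T)=\emptyset$. Then $M\ge2\max d$, $M>2A/P$, and
\begin{equation}\label{time}
T~\ge~\int_G\frac{M\,dx}{\bigl(M-2d(x)\bigr)^2}~\ge~\frac A{M-2A/P}\,.
\end{equation}
\end{theorem}

{\bf Proof.} {\bf 1.} The measure in (\ref{adm}) dominates $|D_x{\bf 1}_\Omega|-D_t{\bf 1}_\Omega$. Hence, for every open set $S\subseteq G$ and all $s<t$,
\begin{equation}\label{bal}
|S\cap\Omega(s)|-|S\cap\Omega(t)|~\le~\int_s^t\Big(M-\Per\bigl(\Omega(\tau);S\bigr)\Big)\,d\tau.
\end{equation}
This property is inherited by open subsets of $G$. By monotone convergence, it suffices to prove $M\ge2\max d$ and the first inequality in (\ref{time}) when $G$ is polygonal.

Set $R=\max d$. Fix regular radii $0<\rho_1<\cdots<\rho_n<R$, and put $\rho_0=0$, $\mu(0)=A$.
\v
{\bf 2.} We construct nested families of crossings. Those of level $1$ are obtained by applying Lemma~\ref{l:cr} to $(G_{\rho_1},0,T)$.

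Let $(K,s,t)$ be a crossing of level $j<n$, and suppose that $K'=K\cap G_{\rho_{j+1}}$ is nonempty. For $x\in K'$, the disc $B(x,\rho_{j+1}-\rho_j)$ is contained in $G_{\rho_j}$, hence in $K$. Therefore
\begin{equation}\label{incl}
B(K',\rho_{j+1})~\subseteq~B(K,\rho_j),
\end{equation}
and $(K',s,t)$ is a crossing at scale $\rho_{j+1}$. Applying Lemma~\ref{l:cr} to all these triples, we obtain the crossings of level $j+1$.

The lemma is used finitely many times. We can thus arrange that all exceptional times lie in a set ${\cal N}$ of measure less than $\ve$.
\v
{\bf 3.} Let $U_0=[0,T]$. For $1\le j\le n$, let $U_j$ be the union of the time intervals of level $j$, and set $U_{n+1}=\emptyset$. These sets decrease with $j$. Define
$$\lambda(\tau)\doteq2\rho_j\quad\hbox{for}~\tau\in U_j\setminus U_{j+1}\,,\qquad\qquad
a_j\doteq|U_j\setminus U_{j+1}|.$$
Let $(K,s,t)$ be a crossing of level $j$. By (\ref{thick}) and (\ref{incl}),
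$$\Per\bigl(\Omega(\tau);B(K,\rho_j)\bigr)~\ge~\lambda(\tau)\qquad\hbox{for all}~\tau\in\,]s,t[\,\setminus{\cal N}.$$
We combine this with (\ref{drop}) and (\ref{bal}), and sum over the crossings of level $j$. The result is
\begin{equation}\label{sys}
\sum_{i\ge j}(M-2\rho_i)\,a_i~\ge~\mu(\rho_j)-2R\ve.
\end{equation}
Taking $S=G$ in (\ref{bal}), we obtain (\ref{sys}) for $j=0$ as well. The numbers $a_i$ are nonnegative and add up to $T$. By compactness, there are such numbers for which (\ref{sys}) holds with $\ve=0$.
\v
{\bf 4.} Since $\mu(\rho_n)>0$, the case $j=n$ gives $M>2\rho_n$. Hence $M\ge2R$.

Set $F(\rho)=1/(M-2\rho)$. A summation by parts in (\ref{sys}) yields
$$T~=~\sum_iF(\rho_i)\,(M-2\rho_i)\,a_i~\ge~F(0)A+\sum_{j=1}^n\bigl[F(\rho_j)-F(\rho_{j-1})\bigr]\mu(\rho_j).$$
Choose as radii all the numbers $\rho_j=\theta+(j-1)h$ smaller than $R$. They are regular for a.e.~$\theta\in\,]0,h[\,$. By convexity, $F(\rho_j)-F(\rho_{j-1})\ge hF'(\rho_j-h)$ for $j\ge2$. Averaging over $\theta$ and letting $h\to0$, we obtain
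$$T~\ge~F(0)A+\int_0^RF'(\rho)\,\mu(\rho)\,d\rho~=~\int_G\Big(F\bigl(d(x)\bigr)+d(x)\,F'\bigl(d(x)\bigr)\Big)\,dx.$$
The last identity follows from (\ref{mu}) and the coarea formula. The integrand equals $M/(M-2d)^2$, so the first inequality in (\ref{time}) is proved.
\v
{\bf 5.} We return to a general set $G$ without holes. If $P=\infty$, the remaining claims are trivial. Otherwise, apply (\ref{bath}) with $\Psi(r)=M/(M-2r)^2$ for $r<M/2$, and $\Psi(r)=+\infty$ for $r\ge M/2$. Since $T$ is finite, we must have $M>2A/P$. The second inequality in (\ref{time}) follows by computing the integral.
\endproof

\section{Examples showing that the bounds are sharp}

Suppose that $G$ has a slicing whose relative boundaries all have length at most $w$. Then
\begin{equation}\label{up}
V(G)\le wA,\qquad\qquad\T(G)\le\frac A{M-w}\quad\hbox{if}~M>w.
\end{equation}
Indeed, the motion $t\mapsto G\setminus\Omega\bigl((M-w)t\bigr)$ satisfies (\ref{adm}).

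Consider a rectangle with fixed width $w$ and length tending to infinity. Then $2A/P\to w$. By (\ref{up}), all inequalities in (\ref{main1}) and (\ref{main2}) are asymptotically sharp, for every $M>w$. We now show that sharpness can also be achieved near any given shape.

\begin{theorem}\label{t:ex}
Let $G\subset\R^2$ be a bounded connected open set, and let $M>0$. There exist Jordan polygons $G^n\subset G$, with areas $A_n\to|G|$ and perimeters $P_n\to\infty$, that converge to $G$ in the Hausdorff distance and satisfy
$$V(G^n)~=~\bigl(2+o(1)\bigr)\frac{A_n^2}{P_n}\,,\qquad\qquad
\T(G^n)~=~\frac{A_n}{M-\bigl(2+o(1)\bigr)A_n/P_n}\,.$$
\end{theorem}

{\bf Proof.} {\bf 1.} Choose a union $Q\subset G$ of $N$ closed squares from a grid of mesh $h$, with connected interior and with $|G\setminus Q|$ small. Divide each square into $m$ horizontal rectangles of height $w=h/m$. Choose a spanning tree of the graph in which two rectangles are adjacent when they share a side.

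Move the four sides of each rectangle inward by a small amount $\eta$. For each edge of the tree, join the two corresponding rectangles by a corridor of width $\eta$ through the midpoint of their former common side. The result is a Jordan polygon $G'\subset G$. As $\eta\to0$, its area tends to $|Q|$, while its perimeter tends to
$$Nm(2h+2w)~=~\frac{2|Q|}w+2Nh.$$
\v
{\bf 2.} Slice $G'$ one row at a time, from bottom to top, sweeping each row from left to right. Every relative boundary is contained in the union of a vertical segment of length $w$ and of cross sections of the corridors. Its length is thus at most $w+Nm\eta$.

We first choose $Q$, then $m$ large, and finally $\eta$ small. This yields polygons $G^n$ with slicings whose relative boundaries have length at most $(2+o(1))A_n/P_n$. The upper bounds follow from (\ref{up}), and the lower bounds from Theorems~\ref{t:sl} and~\ref{t:er}.

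Finally, for each $\delta>0$ the areas $|G\cap B(x,\delta)|$, $x\in G$, are bounded away from zero. Hence $|G\setminus G^n|\to0$ implies convergence in the Hausdorff distance.
\endproof
\v
The polygons $G^n$ are strongly Lipschitz. Thus the continuity theorem of \cite{BCM} fails at every connected domain to which it applies, if its hypothesis is weakened to convergence in area and in Hausdorff distance. By Theorem~\ref{t:sl}, no sequence of sets without holes can make the cost vanish at a faster rate in terms of the perimeter.

The same bounds solve a design problem, to leading order. Let $G$ be a bounded, simply connected Lipschitz domain. By a {\bf fence} we mean a set $\Gamma\subset G$ such that $\Gamma\cup\partial G$ is compact and connected. The population cannot cross it, so the island is replaced by $G\setminus\Gamma$.

\begin{theorem}\label{t:fe}
Let $G$ be a bounded, simply connected Lipschitz domain, with area $A$ and perimeter $P$. For $L>0$, taking the infimum over all fences with $\H^1(\Gamma)\le L$, one has
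$$\frac{A^2}{L+P/2}~\le~\inf_\Gamma V(G\setminus\Gamma)~\le~\frac{A^2}L\,.$$
Moreover, if $M>A/L$, then
$$\frac A{M-\frac A{L+P/2}}~\le~\inf_\Gamma\T(G\setminus\Gamma)~\le~\frac A{M-\frac AL}\,.$$
\end{theorem}

{\bf Proof.} {\bf 1.} The set $G\setminus\Gamma$ is open, has area $A$, and has no holes. A compact connected set of finite length is a Lipschitz image of an interval. Hence its Minkowski content equals its length, by Theorem~2.106 in \cite{AFP}. This gives
$$\bigl|B(\Gamma\cup\partial G,\,r)\bigr|~\le~2r(L+P)+o(r).$$
The portion of this neighborhood outside $G$ has area $rP+o(r)$, see \cite{ACV}. Therefore $P(G\setminus\Gamma)\le P+2L$. The lower bounds now follow from Theorems~\ref{t:sl} and~\ref{t:er}.
\v
{\bf 2.} Set $w=A/L$. By Fubini's theorem, there is a value $\theta$ for which the fence
$$\Gamma~=~G\cap\{x_2\in\theta+w\mathbb{Z}\}$$
has length at most $A/w=L$. Sweep the resulting horizontal strips one at a time by vertical segments. The upper bounds follow from (\ref{up}).
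\endproof

\section{A conjecture for sets with holes}

The absence of holes was used only through Lemma~\ref{l:st} and the exhaustion by polygonal sets. A moderate number of holes does not change the constants.

\begin{proposition}\label{p:k}
Let $G\subset\R^2$ be a bounded open set with $k<\infty$ holes, and set $P_k=P+\sqrt{8kA}$. Then $V(G)\ge2A^2/P_k$. If $\T(G)<\infty$, then $M>2A/P_k$ and $\T(G)\ge A/(M-2A/P_k)$.
\end{proposition}

{\bf Proof.} Assume $k\ge1$ and set $h=\sqrt{2A/k}$. Choose a family of horizontal lines with spacing $h$, whose intersection with $G$ has length at most $A/h$. Join each hole to one of these lines by a vertical segment of length at most $h/2$. Removing the lines and the segments from $G$, we obtain an open set $G'$ with area $A$ and without holes.

If a point with $d(x)>r$ lies within distance $r$ of a line, then its projection on that line belongs to $G$. Hence
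$$P(G')~\le~P+2\Big(\frac Ah+\frac{kh}2\Big)~=~P_k\,.$$
Slicings and admissible motions can be restricted to $G'$. We conclude by Theorems~\ref{t:sl} and~\ref{t:er}.
\endproof
\v
The correction is negligible when $k=o(P^2/A)$. With no assumption on the holes, a standard averaging argument gives the correct order of magnitude.

\begin{proposition}\label{p:all}
Every bounded open set $G\subset\R^2$ satisfies $\displaystyle V(G)\ge\frac\pi2\cdot\frac{A^2}P$.
\end{proposition}

{\bf Proof.} Assume $P<\infty$, and consider a slicing with finite cost $J$. Extend it by $\Omega(t)=\emptyset$ for $t<0$ and $\Omega(t)=G$ for $t>A$, and set $\ell(t)=\Per(\Omega(t);G)$. By (\ref{P}) and the coarea formula, there is a sequence $r\to0$ along which $\Per(G_r;\R^2)\le P+o(1)$.

Given $\delta>0$ and $\theta\in[0,\delta]$, partition $G_r$ into the sets
$$C_j~=~G_r\cap\Omega\bigl(\theta+(j+1)\delta\bigr)\setminus\Omega(\theta+j\delta),\qquad j\in\mathbb{Z}.$$
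Since $|C_j|\le\delta$, the isoperimetric inequality gives $\Per(C_j;\R^2)\ge2\sqrt{\pi/\delta}\,|C_j|$. By the formula for the perimeter of an intersection (Theorem~16.3 in \cite{M}),
$$\sum_j\Per(C_j;\R^2)~\le~\Per(G_r;\R^2)+2\sum_j\ell(\theta+j\delta).$$
Averaging over $\theta$ and letting $r\to0$, we obtain
$$2\sqrt{\pi/\delta}\;A~\le~P+2J/\delta\qquad\hbox{for all}~\delta>0.$$
Optimizing over $\delta$ yields $\pi A^2\le2JP$.
\endproof
\v
The best constant for arbitrary bounded open sets thus lies between $\pi/2$ and $2$. We have not been able to determine it.

\begin{conjecture}
The inequality $V(G)\ge2A^2/P$ holds for every bounded open set $G\subset\R^2$.
\end{conjecture}

By Proposition~\ref{p:k}, any set with $V(G)P/A^2\le2-\ve$ must have at least $\ve^2P^2/(32A)$ holes.

\begin{thebibliography}{99}

\bibitem{AAR} B.~Adams, H.~Adams and C.~Roberts, Sweeping costs of planar domains. arXiv:1612.03540.

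\bibitem{ACV} L.~Ambrosio, A.~Colesanti and E.~Villa, Outer Minkowski content for some classes of closed sets. {\it Math. Ann.} {\bf 342} (2008), 727--748.

\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara, {\it Functions of Bounded Variation and Free Discontinuity Problems.} Oxford University Press, 2000.

\bibitem{B} A.~Bressan, Results and open questions on the boundary control of moving sets. arXiv:2502.06050.

\bibitem{BCM} A.~Bressan, M.~T.~Chiri and E.~M.~Marchini, On the value function for a class of set motion problems. arXiv:2609.36133.

\bibitem{BMS} A.~Bressan, E.~M.~Marchini and V.~Staicu, Optimally controlled moving sets with geographical constraints. arXiv:2502.05968.

\bibitem{Ci} A.~Cianchi, On relative isoperimetric inequalities in the plane. {\it Boll. Un. Mat. Ital. B} {\bf 3} (1989), 289--325.

\bibitem{Gu} L.~Guth, The width-volume inequality. {\it Geom. Funct. Anal.} {\bf 17} (2007), 1139--1179.

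\bibitem{H} P.~Hartman, Geodesic parallel coordinates in the large. {\it Amer. J. Math.} {\bf 86} (1964), 705--727.

\bibitem{LNS} G.~P.~Leonardi, R.~Neumayer and G.~Saracco, The Cheeger constant of a Jordan domain without necks. {\it Calc. Var. Partial Differential Equations} {\bf 56} (2017), 164.

\bibitem{M} F.~Maggi, {\it Sets of Finite Perimeter and Geometric Variational Problems.} Cambridge University Press, 2012.

\bibitem{Po} G.~P\'olya, Two more inequalities between physical and geometrical quantities. {\it J. Indian Math. Soc.} {\bf 24} (1960), 413--419.

\bibitem{SN} B.~Sz.-Nagy, \"Uber Parallelmengen nichtkonvexer ebener Bereiche. {\it Acta Sci. Math. (Szeged)} {\bf 20} (1959), 36--47.

\end{thebibliography}

\end{document}
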